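# Minimax Bounds for Covariance Estimation in Sparse Factor Models with Factors of Unequal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ observations from a $p$-dimensional Gaussian factor model with $k$ factors, at most $s$ nonzero loadings per factor and covariance norm at most $c$. Ohn and Kim (2022) asked whether their spectral norm contraction rate $c\sqrt{k\delta}$, where $\delta=s\log p/n$, is minimax optimal. Their class allows arbitrarily weak factors alongside strong ones. For $p>n$, $p\ge sk$, $s\ge3$, small $\delta$ and $c$ above a constant, we show that its minimax rate is, up to a factor $\sqrt{\log p}$,
$$c\min\Big\{1,\ \sqrt{k/n}+\min\big(\sqrt{k\delta},\ k^{1/4}\delta^{3/8}\big)\Big\}.$$
The sample complexity is thus $k+sk^{2/3}$ up to logarithms. If also $k\delta\le1$ and $sk\le p^{1-\kappa}$ for a fixed $\kappa>0$, the rate $c\sqrt{k\delta}$ is optimal exactly when $k^2s\log p=O(n)$. We obtain the corresponding bounds under every eigengap condition up to $c/20$. One estimator, which is not computationally efficient, attains all the upper bounds without knowing $s$, $k$ or the eigengap.

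**Keywords:** covariance matrix, eigengap, factor model, minimax lower bound, posterior contraction rate, weak factors.

## 1 Introduction

In the Gaussian factor model, a $p$-dimensional observation is generated as
$$Y\mid Z\sim \mathsf N(BZ,\sigma^2I),\qquad Z\sim\mathsf N(0,I_k), \tag{1.1}$$
so that its covariance matrix is $\Sigma=BB^\top+\sigma^2I$. When $p$ exceeds the sample size $n$, it is common to assume that each column of the $p\times k$ loading matrix $B$ has at most $s$ nonzero entries. We study how well $\Sigma$ can then be estimated in spectral norm when $k$ grows.

Column sparsity is a standard assumption in the Bayesian literature (Pati et al., 2014; Gao and Zhou, 2015; Rockova and George, 2016). Pati et al. (2014) require $B^\top B$ to be close to a multiple of the identity, and Gao and Zhou (2015) require orthogonal columns of comparable length. Ohn and Kim (2022) bound only the largest eigenvalue, by $c$, and give the posterior contraction rate
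$$c\sqrt{sk\log p/n}. \tag{1.2}$$
They expect (1.2) to be nearly minimax optimal and leave the question open. To recover the factor dimensionality, they pass to a subclass with an eigengap $\lambda_k(BB^\top)>\zeta$, where $\zeta/c$ may tend to zero.

The known lower bounds do not decide the question. That of Pati et al. (2014) is $c\sqrt{s\log p/n}$ and concerns bounded $k$. Cai et al. (2015) found the minimax rate when $B$ has few nonzero *rows*, a setting also treated by Xie et al. (2018) and Ohn et al. (2024). Their result suggests (1.2), because $B$ has at most $sk$ nonzero rows. However, their hardest matrices would have one column with $sk$ nonzero entries, which column sparsity forbids. Vu and Lei (2013) treat column sparsity, but for subspace estimation in Frobenius norm.

We determine the minimax rate on both classes of Ohn and Kim, up to a factor $\sqrt{\log p}$, under assumptions (B1)–(B3) below. The rate is $c\epsilon$, where
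$$\delta:=\frac{s\log p}{n},\qquad \theta:=\frac\zeta c\vee\sqrt\delta,\qquad \omega:=\frac{k\delta}{1\vee\sqrt{k\theta}},\qquad \epsilon^2:=1\wedge\Big(\frac kn+\omega\Big), \tag{1.3}$$
and $\zeta=0$ stands for no eigengap condition. In the ranges specified in Section 3, the bounds match up to constants. The expectation of Ohn and Kim is therefore correct while $k\theta$ is bounded. Beyond that point, (1.2) can be improved by a power of $n$, even under their assumptions.

The rate comes from an interaction between weak and strong loadings. Loadings of size $a$ produce covariances of order $a^2$ among the variables that carry them. Their covariances with a *hub*, a variable that loads on every factor, are of order $a$. The hub thus adds up, in one row of $\Sigma$, the errors made on many weak factors. This mechanism gives the exponent $3/8$, and it is why the eigengap affects the estimation of $\Sigma$ itself.

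Our methods are closest to those of Cai and Wu (2020) for detecting sparse matrices. They use a randomly thinned rank-one block as a least favorable prior. They also combine a Frobenius norm bound with sparse approximation of singular vectors. We adapt both ideas. The row-by-row mixture argument is in the spirit of Cai and Zhou (2012), and the second moment calculation for random supports is classical (Baraud, 2002). Variables with dense covariance rows appear in Zhao et al. (2014). The estimator uses Maurey's empirical method (Pisier, 1981) and a selection rule of the type of Lepskii (1991).

Section 2 gives the assumptions and the least favorable prior. Section 3 states the minimax bounds and their consequences. Section 4 constructs the estimator, and Section 5 lists what remains open. Proofs are in Appendix A.

### 1.1 Notation

We write $[k]=\{1,\dots,k\}$, $a\vee b=\max\{a,b\}$ and $a\wedge b=\min\{a,b\}$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The Frobenius norm and inner product are $\|\cdot\|_{\mathrm F}$ and $\langle\cdot,\cdot\rangle$, and $\|\cdot\|_0$ counts nonzero entries. The $j$-th largest eigenvalue is $\lambda_j$, and $\mathbf 1_T$ is the indicator vector of a set $T$. Constants $C,C_1,C_2$ are universal.

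## 2 Assumptions and least favorable prior

### 2.1 Assumptions

We observe independent $Y_1,\dots,Y_n\sim\mathsf N(0,\Sigma)$. Let $\mathcal B(p,k,s)$ be the set of $p\times k$ matrices with at most $s$ nonzero entries in each column. For a fixed $c_0>0$, the two classes of Ohn and Kim (2022) are
$$\mathcal C_0:=\{\Sigma=BB^\top+\sigma^2I:\ B\in\mathcal B(p,k,s),\ \sigma^2>c_0,\ \|\Sigma\|\le c\}$$
and, for $\zeta>0$, its subclass $\mathcal C_\zeta$ defined by $\lambda_k(BB^\top)>\zeta$. For $\zeta\ge0$, the minimax risk is
$$R_\zeta:=\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C_\zeta}\mathbb E_\Sigma\|\hat\Sigma-\Sigma\|.$$
We assume the following throughout.

(B1) $p>n$ and $p\ge sk$.

(B2) $s\ge3$, $k\ge1$ and $c>2c_0$.

(B3) $\theta\le1/20$, that is, $\zeta\le c/20$ and $s\log p\le n/400$.

Ohn and Kim assume $p>n$ and $c^2s^2k\log p=o(n)$. For large $n$, these imply (B1) and the second part of (B3). We do not require $sk\log p\le n$.

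### 2.2 Prior and its properties

We work with unit noise variance and rescale at the end.

**Definition 2.1.** Fix $a,b>0$, $\alpha\ge0$ and positive integers $d,m,q$ with $1+k+mq\le p$. Let $T_1,\dots,T_m$ be random $d$-element subsets of $[k]$. Independently of them, draw independent uniform *labels* $(J_i,\xi_i)\in[q]\times\{-1,1\}$ for $i\in[m]$. The *hub prior* is the law of $\Sigma=BB^\top+I$, where $B$ has the following rows.

- The first row, the hub, is $bk^{-1/2}\mathbf 1_{[k]}^\top$.
- The next $k$ rows form $\sqrt\alpha\,I_k$.
- Then come $m$ blocks of $q$ rows. Row $J_i$ of block $i$ is $\xi_ia\mathbf 1_{T_i}^\top$.
- All other rows are zero.

The rows $\sqrt\alpha\,I_k$ supply the eigengap. The first row of $\Sigma$ encodes the labels, and the randomness of the sets $T_i$ prevents the other rows from revealing them.

#### Bayes risk under the hub prior

The Gram matrix of the rows outside block $i$ is
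$$G_i:=\frac{b^2}{k}\mathbf 1_{[k]}\mathbf 1_{[k]}^\top+\alpha I_k+a^2\sum_{j\ne i}\mathbf 1_{T_j}\mathbf 1_{T_j}^\top .$$
Let $T_i'$ be a conditionally independent copy of $T_i$ given $(T_j)_{j\ne i}$.

**Lemma 2.1.** *Suppose that $\|B\|^2\le1/2$ almost surely and that, for each $i$,*
$$\log\mathbb E\exp\big(2na^2\,\mathbf 1_{T_i}^\top G_i\mathbf 1_{T_i'}\big)+\mathbb 1(q>1)\frac{na^4d^2}{4}\le\frac14\log(2q). \tag{2.1}$$
*Then, under the hub prior, every estimator satisfies*
$$\mathbb P\Big(\|\hat\Sigma-\Sigma\|^2\ge\frac{ma^2b^2d^2}{32k}\Big)\ge\frac1{15}.$$

#### Distribution of the supports

Independent sets $T_i$ could violate column sparsity, so we draw them in layers.

**Definition 2.2.** Let $\nu:=\lceil k/(2d)\rceil$ and suppose $\nu d\le k$. A *layer* is a uniformly random sequence of $\nu$ pairwise disjoint $d$-element subsets of $[k]$.

A layer uses each factor at most once. Given all but one of its sets, the remaining set is still drawn from more than $k/2$ factors. The next lemma controls overlaps between layers.

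**Lemma 2.2.** *Let $U_1,\dots,U_\nu$ be a layer, and fix $D\subset[k]$ with $|D|\le2d$. Put $N_j:=|D\cap U_j|$ and $\mu:=2d^2/k$. For every $\tau\ge0$,*
$$\log\mathbb E\exp\Big(\tau\sum_{j=1}^\nu N_j(N_j-1)\Big)\le\nu\tau\mu^2e^{2\tau}\exp\big(\mu e^{\tau(d+1)}\big).$$

#### The resulting lower bound

We write $\mathsf{LB}(\rho)$ for the statement
$$\inf_{\hat\Sigma}\sup_{\Sigma\in\mathcal C_\zeta}\mathbb P_\Sigma\big(\|\hat\Sigma-\Sigma\|^2\ge c^2\rho\big)\ge\frac1{15}.$$
It implies $R_\zeta\ge c\sqrt\rho/15$.

**Proposition 2.3.** *Assume (B1)–(B3). Let $d,q$ be positive integers with $skq\le p$, and suppose one of the following holds:*

*(i) $d=1$;*

*(ii) $d^2\le k\theta$, $q=1$ and $d\le s$;*

*(iii) $d^2\le k\theta$, $q\theta\le1$ and $d^2\delta\le s\theta^2$.*

*Then, for a universal constant $\eta_0>0$, $\mathsf{LB}(\rho)$ holds with*
$$\rho=\eta_0\min\Big\{1,\ \frac{sd\log(2q)}{n}\Big(k\wedge\frac1\theta\Big)\Big\}.$$

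## 3 Minimax rates for the covariance matrix

### 3.1 Lower and upper bounds

Recall the quantities in (1.3).

**Theorem 3.1.** *There is a universal constant $\eta>0$ such that, under (B1)–(B3), $\mathsf{LB}(\rho)$ holds with*
$$\rho=\eta\min\Big\{1,\ \frac kn+\frac{\omega}{\log p}\Big\}. \tag{3.1}$$
*Suppose in addition that $sk\le p^{1-\kappa}$ for some $\kappa\in(0,1)$ and that either*

*(a) $k\theta\le1/\kappa$, or*

*(b) $\theta\le p^{-\kappa}$ and $k\delta\le s\theta$.*

*Then $\mathsf{LB}(\eta\kappa^2\epsilon^2)$ holds.*

A contracting posterior yields a point estimator with the same rate (Ghosal et al., 2000, Theorem 2.5). Theorem 3.1 therefore also limits the uniform contraction rate under every prior.

**Theorem 3.2.** *There is an estimator $\hat\Sigma$, depending only on the data and on $c$, such that for all $s,k,\zeta$ satisfying (B1)–(B3),*
$$\sup_{\Sigma\in\mathcal C_\zeta}\mathbb E_\Sigma\|\hat\Sigma-\Sigma\|\le Cc\,\epsilon .$$

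Together, the theorems give
$$\frac{c\,\epsilon}{\sqrt{\log p}}\lesssim R_\zeta\lesssim c\,\epsilon .$$
Before truncation at 1, the order of $\epsilon$ is as follows.

| Range | General $\zeta$ | No eigengap condition |
|---|---|---|
| $k\theta\le1$ | $\sqrt{k\delta}$ | $\sqrt{sk\log p/n}$ |
| $1\le k\theta\le(s\log p)^2$ | $(k/\theta)^{1/4}\sqrt\delta$ | $k^{1/4}(s\log p/n)^{3/8}$ |
| $k\theta\ge(s\log p)^2$ | $\sqrt{k/n}$ | $\sqrt{k/n}$ |

The bounds match up to constants in the third range. If $sk\le p^{1-\kappa}$ with $\kappa$ fixed, they also match in the first range, and in the second under (b). An eigengap below $c\sqrt\delta$ leaves $\epsilon$ unchanged.

### 3.2 Optimality of the known contraction rate

**Corollary 3.3.** *Let the parameters depend on $n\to\infty$ and satisfy (B1)–(B3).*

*(i) Suppose $sk\log p\le n$ and $sk\le p^{1-\kappa}$ for a fixed $\kappa>0$. Then $R_\zeta\asymp c\sqrt{sk\log p/n}$ if and only if*
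$$k^2s\log p=O(n)\quad\text{and}\quad k\zeta=O(c).$$

*(ii) We have $R_0/c\to0$ if $k+sk^{2/3}\log p=o(n)$, and only if $k+sk^{2/3}(\log p)^{-1/3}=o(n)$.*

For example, let $p=n^2$, $s\asymp n^{1/6}$, $k\asymp n^{1/2}$, and let $c>2c_0$ be constant. Assumptions (A1)–(A4) of Ohn and Kim hold, and so does (b). Their rate is $n^{-1/6}(\log n)^{1/2}$, whereas
$$R_0\asymp n^{-3/16}(\log n)^{3/8}.$$
If instead $s\asymp k\asymp n^{1/2}$, then (1.2) diverges, but $R_0\asymp n^{-1/16}(\log n)^{3/8}$.

**Remark 1.** For consistency of the factor dimensionality, Ohn and Kim assume $\zeta\ge C_0c\sqrt{sk\delta}$ with $C_0$ large, as well as $sk\delta\to0$. The inequality $k\delta\le s\theta$ is then automatic. On that class, under (B2) and (B3), we have $R_\zeta\asymp c\epsilon$ whenever $\zeta/c\le p^{-\kappa}$ and $sk\le p^{1-\kappa}$.

## 4 Construction of the estimator

Divide the data by $\sqrt c$, so that $c=1$; the lower bound on $\sigma^2$ is not used here. Let $S_1$ and $S_2$ be the uncentered sample covariance matrices of the first $n_1=\lfloor n/2\rfloor$ observations and of the remaining $n_2$.

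**Step 1: pilot subspaces.** A *candidate* is a pair $(L,v)$ such that $L$ is a $p\times p$ matrix with entries in $p^{-2}\mathbb Z$, $0\le v\in p^{-2}\mathbb Z$, and $\Gamma=LL^\top+vI$ satisfies $\|\Gamma\|\le4$. Let $\tilde\Sigma$ be the matrix $\Gamma$ of a candidate minimizing
$$\|S_1-\Gamma\|_{\mathrm F}^2+\operatorname{pen}(L),\qquad \operatorname{pen}(L):=216\,(1+\|L\|_0)\frac{\log p}{n_1}.$$
Fix an orthonormal eigenbasis of $\tilde\Sigma$, ordered by decreasing eigenvalue. Let $V_r$ be the span of its first $r$ vectors.

**Step 2: sparse corrections.** For integers $r$ with $\log p\le r\le n$, define
$$\mathcal K_r:=\{v+z:\ v\in V_r,\ \|z\|_0\le r/\log p\},$$
$$|M|_r:=\sup\{|x^\top Mx|:\ x\in\mathcal K_r+\mathcal K_r,\ \|x\|\le1\}.$$
Put $\hat\sigma^2:=\operatorname{tr}(S_2)/p$. Call a positive semidefinite matrix $A$ with $\|A\|\le1$ *$r$-admissible* if
$$\operatorname{dist}(Ax,\mathcal K_r)\le\sqrt{r/n}\quad\text{for all unit vectors }x, \tag{4.1}$$
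$$|S_2-\hat\sigma^2I-A|_{r'}\le250\sqrt{r'/n}\quad\text{for all integers }r'\in[r,n]. \tag{4.2}$$
An $r$-admissible matrix is also $r'$-admissible for $r\le r'\le n$.

**Step 3: selection.** Take the least $r$ for which an $r$-admissible matrix exists, and let $\hat A$ be a measurable choice from this compact set. If there is no such $r$, put $\hat A=0$. The estimator is
$$\hat\Sigma:=\hat A+(\hat\sigma^2\wedge1)I.$$

The next two lemmas will show that $BB^\top$ satisfies (4.1) with $r\asymp k+n\omega$.

**Lemma 4.1.** *Assume (B1)–(B3), and let $P$ be the orthogonal projection onto $V_k$. For every $\Sigma\in\mathcal C_\zeta$, with probability at least $1-3p^{-3}$,*
$$\|(I-P)B\|_{\mathrm F}^2\le C_1k\delta/\theta .$$

**Lemma 4.2.** *Let $B\in\mathcal B(p,k,s)$, and let $P$ be the orthogonal projection onto a subspace $V$. For every $w$ with $\|w\|\le1$ and every integer $N\ge1$, there are $v\in V$ and $z$ with $\|z\|_0\le Ns$ such that*
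$$\|Bw-v-z\|^2\le\|(I-P)B\|_{\mathrm F}^2/N.$$

Neither lemma requires $B$ to be identifiable or its column space to be consistently estimable.

## 5 Concluding remarks

Under (B1)–(B3), the relative strength $\theta$ of the weakest allowed factor determines how far (1.2) can be improved. Three questions remain.

First, outside the ranges described in Section 3.1, our bounds may differ by a factor of up to $\sqrt{\log p}$. We do not claim that the logarithms in (1.3) are sharp there.

Second, the estimator requires exhaustive search and knowledge of $c$. We do not know whether a polynomial time method, or the posterior under a standard spike and slab prior, attains its rate.

Third, the loading matrices behind the term $\omega$ need not have orthogonal columns. Our lower bounds therefore do not automatically transfer to the classes of Pati et al. (2014) or Gao and Zhou (2015).

## Appendix A: Proofs

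### A.1 Proofs for Section 2

**Proof of Lemma 2.1.** We first bound the information that the data carry about one label. Fix $i$, and condition on the sets and labels of all other blocks. Label $i$ remains uniform and independent of $T=T_i$.

Let $X$ denote the coordinates of an observation outside block $i$. Then $X=FZ+\mathsf N(0,I)$ for a fixed matrix $F$ with $F^\top F=G_i$. Given label $i$, the active coordinate of the block is $U=\xi_ia\mathbf 1_T^\top Z+\mathsf N(0,1)$. Its variance $v=1+a^2d$ does not depend on $T$. The other coordinates of the block are independent standard normal variables.

Let $Q$ be the law of $n$ observations in which $X$ has its true distribution and block $i$ is independent of $X$. Under $Q$, give the block the law $\mathsf N(0,I_q)$ if $q>1$, and $\mathsf N(0,v)$ if $q=1$. For each value of the label, the law of the data, averaged over $T$, has Kullback–Leibler divergence from $Q$ equal to
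$$\mathsf I(X_{1:n};U_{1:n})+\mathbb 1(q>1)\frac n2(v-1-\log v). \tag{A.1}$$
Here $\mathsf I$ denotes mutual information. The second term is at most $\mathbb 1(q>1)na^4d^2/4$.

Since $\|F\|\le1$, we can realize $X$ as $X^*$ plus independent $\mathsf N(0,FF^\top)$ noise, where $X^*=FZ+\mathsf N(0,I-FF^\top)$. Replacing $X$ by $X^*$ can only increase the mutual information. Given $T$, the vector $(X^*,U/\sqrt v)$ has covariance $I+\Delta_T$, where
$$\Delta_T=\begin{pmatrix}0&g_T\\ g_T^\top&0\end{pmatrix},\qquad g_T=\frac{\xi_ia}{\sqrt v}F\mathbf 1_T .$$
Both $\|F\|^2$ and $a^2d$ are at most $1/2$, so $\|g_T\|^2\le1/4$. As $G_i$ has nonnegative entries,
$$0\le g_T^\top g_{T'}\le\tfrac14\wedge a^2\mathbf 1_T^\top G_i\mathbf 1_{T'} .$$

Let $\phi_T$ and $\phi$ be the densities of $\mathsf N(0,I+\Delta_T)$ and $\mathsf N(0,I)$. Gaussian integration gives
$$\int\frac{\phi_T\phi_{T'}}{\phi}=\det(I-\Delta_T\Delta_{T'})^{-1/2}=(1-g_T^\top g_{T'})^{-1}\le e^{2g_T^\top g_{T'}} .$$
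The marginals of $X^*_{1:n}$ and $U_{1:n}/\sqrt v$ are standard normal. The inequality $\mathrm{KL}\le\log(1+\chi^2)$ therefore yields
$$\mathsf I(X^*_{1:n};U_{1:n})\le\log\mathbb E_{T,T'}\exp\big(2na^2\mathbf 1_T^\top G_i\mathbf 1_{T'}\big).$$

The conditional information between label $i$ and the data is at most the average of (A.1) over the label. The label is independent of the conditioning variables, so the unconditional information is no larger. By Jensen's inequality and (2.1), it is at most $\frac14\log(2q)$.

Let $\pi$ be the error probability of any decoder of label $i$, and let $h$ be the binary entropy. Fano's inequality gives
$$h(\pi)+\pi\log(2q)\ge\tfrac34\log(2q).$$
Since $h(1/8)<0.55\log2$, this forces $\pi\ge1/8$.

The first row of $\Sigma$, restricted to block $i$, equals $\xi_iu\mathbf 1_{\{J_i\}}$ with $u=abd/\sqrt k$. Distinct labels give vectors at distance at least $\sqrt2u$. Decode each label from the first row of $\hat\Sigma$ by choosing the nearest such vector, and let $H$ be the number of errors. Then $\|\hat\Sigma-\Sigma\|^2\ge Hu^2/2$. Finally, $H\le m$ and $\mathbb EH\ge m/8$ imply $\mathbb P(H\ge m/16)\ge1/15$. ∎

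**Proof of Lemma 2.2.** The $N_j$ are sums over disjoint sets of coordinates of a uniformly permuted 0–1 vector. Such a vector is negatively associated (Joag-Dev and Proschan, 1983). Hence, for nonnegative nondecreasing functions of disjoint sets of its coordinates, the expectation of the product is at most the product of the expectations. It thus suffices to treat $N_1$.

A union bound gives $\mathbb P(N_1=x)\le\binom dx(2d/k)^x\le\mu^x/x!$. Using $e^y-1\le ye^y$ and $x(x-1)=2+(x-2)(x+1)$, we obtain
$$\mathbb Ee^{\tau N_1(N_1-1)}-1\le\tau\mu^2e^{2\tau}\sum_{x=2}^d\frac{(\mu e^{\tau(d+1)})^{x-2}}{(x-2)!}.$$
The claim follows from $\log(1+y)\le y$. ∎

**Proof of Proposition 2.3.** Put $\gamma=10^{-4}$ and $\ell=\log(2q)\le\log p$. Choose
$$b^2=\frac14,\qquad\alpha=3\theta,\qquad a^2=\gamma\min\Big\{\frac1{sd},\frac{k\ell}n,\frac{\ell}{n\theta}\Big\}.$$
Either $d=1$ or $2d\le d^2\le k$, so $\nu d\le k$. Let $T_1,\dots,T_m$ consist of $s-2$ independent layers. Then $m=(s-2)\nu$ and $sk/(6d)\le m\le sk/d$.

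*Membership in the class.* The construction uses $1+k+mq\le skq\le p$ rows. Each column has at most $s$ nonzero entries. For each layer, the matrix $\sum_j\mathbf 1_{T_j}\mathbf 1_{T_j}^\top$ has norm $d$. Hence
$$\|B\|^2\le\tfrac14+3\theta+a^2sd\le\tfrac12,\qquad\lambda_k(BB^\top)\ge3\theta .$$
Since $c/2>c_0$ and $3c\theta/2>\zeta$, the matrix $\frac c2(BB^\top+I)$ belongs to $\mathcal C_\zeta$.

If (2.1) holds, Lemma 2.1 and rescaling give $\mathsf{LB}(sda^2/3072)$, which is the assertion. It remains to verify (2.1).

*Bounds on the parameters.* We have $\delta\le\theta^2$, and $d^2\le k\theta$ unless $d=1$. The choice of $a$ therefore gives
$$a^2sd\le\gamma,\qquad na^2\theta\le\gamma\ell,\qquad \frac{na^2d^2}k\le\gamma\ell,\qquad sa^2\le\frac{\gamma\delta}\theta\le\gamma\theta . \tag{A.2}$$
Let $\tau:=2na^4$. Then $\tau\le2\gamma^2\ell\delta/(s\theta^2)$, and so
$$\tau d\le2\gamma^2\ell\ \text{ in all cases},\qquad \tau d^2\le2\gamma^2\ell\ \text{ in cases (i) and (iii)}. \tag{A.3}$$
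As $q=1$ in case (ii), the second term of (2.1) is always at most $\gamma^2\ell$.

*The exponent.* Fix $i$, and write $T=T_i$, $T'=T_i'$ and $N_j=|(T\cup T')\cap T_j|$. The other sets of the layer containing $T$ are disjoint from $T\cup T'$. The other layers are independent of $(T,T')$. Counting pairs of equal and of distinct elements separately gives
$$|T\cap T_j|\,|T'\cap T_j|\le|T\cap T'\cap T_j|+N_j(N_j-1).$$
Within one layer, the first terms on the right sum to at most $|T\cap T'|$. With $t:=8\gamma\ell$, (A.2) now yields
$$2na^2\mathbf 1_T^\top G_i\mathbf 1_{T'}\le\frac{\gamma\ell}2+t|T\cap T'|+\tau\sum_jN_j(N_j-1), \tag{A.4}$$
where the sum runs over the other layers. If $d=1$, the sum vanishes and (A.4) is at most $9\gamma\ell$. This proves (2.1) for $d=1$.

*The case $d\ge2$.* Here $\mu=2d^2/k\le2\theta$ and $q\theta\le1$, so $\mu e^\ell\le4$. Given the other sets of their layer, $T$ and $T'$ are independent uniform $d$-subsets of a set with more than $k/2$ elements. Expand
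$$e^{t|T\cap T'|}=\sum_{S\subset T}(e^t-1)^{|S|}\,\mathbb 1(S\subset T').$$
Each inclusion has conditional probability at most $(2d/k)^{|S|}$. Since $t\le\ell$,
$$\log\mathbb Ee^{t|T\cap T'|}\le\mu(e^t-1)\le\mu te^t\le32\gamma\ell .$$

Next, condition on $(T,T')$ and apply Lemma 2.2 to each other layer. By (A.3), $\tau(d+1)\le\ell$. The logarithm of the conditional exponential moment of the last term in (A.4) is thus at most
$$e^4m\tau\mu^2e^{2\tau}\le8e^4\,\frac{na^2d^2}{k}\,a^2sd\,e^{2\tau}\le8e^4\gamma\ell\cdot a^2sd\,e^{2\tau}.$$

We claim that $a^2sd\,e^{2\tau}\le2$. For $\tau\le1$, this follows from (A.2). If $\tau>1$, case (ii) is excluded by (A.3), because there $\ell=\log2$. So we are in case (iii), where (A.3) gives $d^2\le\ell$ and $2\tau\le\ell/2$. Then
$$a^2sd\,e^{2\tau}\le\theta\sqrt\ell\,e^{\ell/2}\le\theta e^\ell\le2 .$$

Altogether, the left side of (2.1) is at most $(33+16e^4)\gamma\ell<\ell/4$. ∎

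### A.2 Proofs for Section 4

We use a standard bound for Gaussian quadratic forms. Let $S$ be the uncentered sample covariance matrix of $n'$ observations from $\mathsf N(0,\Sigma)$ with $\|\Sigma\|\le1$. For symmetric $M$ and $y>0$,
$$\mathbb P\Big(|\langle S-\Sigma,M\rangle|>2\|M\|_{\mathrm F}\sqrt{y/n'}+2\|M\|y/n'\Big)\le2e^{-y}. \tag{A.5}$$
To see this, diagonalize $\Sigma^{1/2}M\Sigma^{1/2}$ and apply the Chernoff bound. The required estimate is $\log\mathbb Ee^{t(g^2-1)}\le t^2/(1-2|t|)$ for $g\sim\mathsf N(0,1)$ and $|t|<1/2$; see Boucheron et al. (2013, Chapter 2).

**Proof of Lemma 4.1.** At most $(4p^4)^N\le p^{6N}$ candidates have $1+\|L\|_0=N$. Apply (A.5) to each with $y=9N\log p$ and $M=\Gamma-\Sigma$, noting that $\|M\|\le4$. With probability at least $1-3p^{-3}$, all candidates satisfy
$$2|\langle S_1-\Sigma,\Gamma-\Sigma\rangle|\le\tfrac12\|\Gamma-\Sigma\|_{\mathrm F}^2+\operatorname{pen}(L).$$
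On this event, expanding the criterion around $\Sigma$ shows that, for every candidate,
$$\tfrac12\|\tilde\Sigma-\Sigma\|_{\mathrm F}^2\le\tfrac32\|\Gamma-\Sigma\|_{\mathrm F}^2+2\operatorname{pen}(L).$$

Pad $B$ with zero columns, and round its entries and $\sigma^2$ toward zero to the grid. This changes $B$ by at most $1/p$ in Frobenius norm. The result is a candidate with $\|L\|_0\le sk$ and $\|\Gamma-\Sigma\|_{\mathrm F}\le4/p$. Since $p>n$,
$$\|\tilde\Sigma-\Sigma\|_{\mathrm F}^2\le Ck\delta .$$

Let $\tilde A$ be obtained from $\tilde\Sigma-\sigma^2I$ by keeping the positive parts of its first $k$ eigenvalues and setting the rest to zero. Among positive semidefinite matrices of rank at most $k$, it is closest to $\tilde\Sigma-\sigma^2I$ in Frobenius norm. Hence $\|\tilde A-BB^\top\|_{\mathrm F}\le2\|\tilde\Sigma-\Sigma\|_{\mathrm F}$. The range of $\tilde A$ lies in $V_k$, so $E:=(I-P)B$ satisfies
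$$\|EB^\top\|_{\mathrm F}^2=\|(I-P)(BB^\top-\tilde A)\|_{\mathrm F}^2\le4Ck\delta .$$

We bound the left side from below in two ways. Since $B^\top B\succeq\zeta I_k$, it is at least $\zeta\|E\|_{\mathrm F}^2$. Since $E$ has rank at most $k$,
$$\|EB^\top\|_{\mathrm F}^2\ge\|EB^\top(I-P)\|_{\mathrm F}^2=\|EE^\top\|_{\mathrm F}^2\ge\|E\|_{\mathrm F}^4/k .$$
Thus both $\zeta\|E\|_{\mathrm F}^2$ and $\sqrt\delta\,\|E\|_{\mathrm F}^2$ are at most $C_1k\delta$. ∎

**Proof of Lemma 4.2.** We may assume $w\ne0$. Let $E_1,\dots,E_k$ be the columns of $E=(I-P)B$. Draw $h\in[k]$ with probability $\pi_h=w_h^2/\|w\|^2$. The random vector $w_hE_h/\pi_h$ has mean $Ew$ and second moment at most $\|E\|_{\mathrm F}^2$.

Averaging $N$ independent copies shows that some $w'$ with $\|w'\|_0\le N$ satisfies $\|E(w-w')\|^2\le\|E\|_{\mathrm F}^2/N$. Take $v=PB(w-w')$ and $z=Bw'$. Then $\|z\|_0\le Ns$ and $Bw-v-z=E(w-w')$. ∎

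### A.3 Proofs for Section 3

**Proof of Theorem 3.1.** It suffices to obtain the terms involving $k/n$ and $\omega$ separately.

*The term $k/n$.* Use the hub prior with
$$m=k,\quad d=q=1,\quad T_i=\{i\},\quad\alpha=0,\quad a^2=\tfrac14,\quad b^2=\tfrac14(1\wedge k/n).$$
It uses $1+2k\le p$ rows and two nonzero entries per column. Also $\|B\|^2\le1/2$ and $\lambda_k(BB^\top)\ge1/4$, so $\frac c2(BB^\top+I)\in\mathcal C_\zeta$. The left side of (2.1) equals $2na^2b^2/k\le1/8<\frac14\log2$. Lemma 2.1 and rescaling give $\mathsf{LB}((1\wedge k/n)/2048)$.

*The term $\omega/\log p$.* If $k\theta\le1$, then $\omega/\log p=sk/n$, and we apply Proposition 2.3(i) with $q=1$. Otherwise, put $d=\lfloor\sqrt{k\theta}\rfloor$, so that
$$\frac{sd}{n}\Big(k\wedge\frac1\theta\Big)=\frac{sd}{n\theta}\ge\frac{\omega}{2\log p}. \tag{A.6}$$
If $d\le s$, apply Proposition 2.3(ii). If $d>s$, then $\omega/\log p=sk/(n\sqrt{k\theta})\le k/n$, which is already covered. This proves (3.1).

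*The sharp bounds.* Take $q=\lfloor p^\kappa\rfloor$. Then $skq\le p$ and $\log(2q)\ge\kappa\log p$. Under (a), we have $k\wedge\theta^{-1}\ge\kappa k$. Proposition 2.3(i) then gives $\mathsf{LB}(\eta_0\kappa^2(1\wedge k\delta))$, and $k\delta\ge\omega$.

Under (b), we may assume $k\theta>1$, since otherwise (a) holds. With $d=\lfloor\sqrt{k\theta}\rfloor$, we have $q\theta\le1$ and $d^2\delta\le k\theta\delta\le s\theta^2$. Proposition 2.3(iii) and (A.6) give $\mathsf{LB}(\eta_0(1\wedge\kappa\omega/2))$. ∎

**Proof of Theorem 3.2.** As in Section 4, take $c=1$. Put
$$A=BB^\top,\qquad C_2=1\vee\sqrt{2C_1},\qquad r_*=\lceil k+C_2n\omega\rceil .$$
Since $\theta\le1$, we have $\omega\ge\delta$, and so $r_*\ge s\log p$. The bound $\|\hat\Sigma-\Sigma\|\le2$ always holds, and it suffices when $r_*>n$. Assume from now on that $r_*\le n$.

*Concentration.* Condition on the first half of the sample. The set $\mathcal K_r+\mathcal K_r$ is a union of at most $e^{2r}$ subspaces, each of dimension at most $3r$. The unit sphere of each has a $1/4$-net with at most $9^{3r}\le e^{7r}$ points. The supremum of an absolute quadratic form on the sphere is at most twice its maximum on the net.

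Apply (A.5) to $M=xx^\top$ with $y=12r$ at every net point $x$, and sum over $r$. With probability at least $1-3p^{-3}$,
$$|S_2-\Sigma|_r\le120\sqrt{r/n}\quad\text{for all integers }r\in[\log p,n]. \tag{A.7}$$
We work on the intersection of this event with that of Lemma 4.1.

*The matrix $A$ is $r_*$-admissible.* Every coordinate vector lies in $\mathcal K_{r_*}$, and $\operatorname{tr}(A)/p\le k/n\le\sqrt{r_*/n}$. Hence
$$|\hat\sigma^2-\sigma^2|\le121\sqrt{r_*/n}. \tag{A.8}$$
Together with (A.7), this gives (4.2).

For (4.1), write $Ax=Bw$ with $\|w\|=\|B^\top x\|\le1$. If $k\theta\le1$, then $r_*\ge sk\log p$, so $Bw\in\mathcal K_{r_*}$. Otherwise $\omega^2=k\delta^2/\theta$. Apply Lemma 4.2 with $V=V_k\subset V_{r_*}$ and
$$N=\Big\lfloor\frac{r_*}{s\log p}\Big\rfloor\ge\frac{r_*}{2n\delta}.$$
By Lemma 4.1,
$$\operatorname{dist}(Ax,\mathcal K_{r_*})^2\le\frac{C_1k\delta}{\theta N}\le\frac{2C_1n\omega^2}{r_*}\le\frac{r_*}n .$$

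*The error.* The level selected in Step 3 is therefore at most $r_*$, so $\hat A$ is also $r_*$-admissible. Let $D=\hat A-A$ and $u=\sqrt{r_*/n}$. By (4.2), $|D|_{r_*}\le500u$.

Suppose $D\ne0$, and take a unit vector $x$ with $Dx=\pm\|D\|x$. By (4.1), $Dx$ is within $2u$ of $\mathcal K_{r_*}+\mathcal K_{r_*}$, which is a finite union of subspaces. Projecting $x$ onto the nearest of them gives $x'$ with $\|x'\|\le1$ and $\|x-x'\|\le2u/\|D\|$. Consequently,
$$\|D\|=|x^\top Dx|\le|x'^\top Dx'|+2\|D\|\,\|x-x'\|\le504u .$$

With (A.8) and $\sigma^2\le1$, we obtain $\|\hat\Sigma-\Sigma\|\le625u\le C\epsilon$. The exceptional event adds at most $12p^{-3}\le C\epsilon$ to the risk, since $\epsilon\ge n^{-1/2}$ and $p>n$. ∎

**Proof of Corollary 3.3.** (i) The two conditions together are equivalent to $k\theta=O(1)$. If this holds, then $\epsilon^2\asymp k\delta$, and Theorem 3.1(a) applies after decreasing $\kappa$. Theorem 3.2 gives the matching upper bound. Otherwise, along a subsequence,
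$$\frac{\epsilon^2}{k\delta}\le\frac1{s\log p}+\frac1{\sqrt{k\theta}}\to0,$$
and Theorem 3.2 shows that (1.2) is not the minimax rate.

(ii) For $\zeta=0$, we have $\omega\le(sk^{2/3}\log p/n)^{3/4}$, so Theorem 3.2 gives sufficiency. With $y=sk^{2/3}(\log p)^{-1/3}/n$,
$$\frac{\omega}{\log p}=\frac{sk}n\wedge y^{3/4}\ge y\wedge y^{3/4}.$$
Necessity now follows from (3.1). ∎
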